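\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\title{On Distinguishability of Hypotheses in Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent samples and for signals in Gaussian noise, two sets of hypotheses are either indistinguishable or admit uniformly consistent tests. We determine how far this dichotomy extends in the model $y_j=\theta_j+\e\xi_j$, where the errors are i.i.d.\ with a known density and the hypotheses are countable subsets of $\ell_2$. The dichotomy fails for every non-Gaussian density whose tails are lighter than $\exp\{-Cx\log x\}$ for all $C$. It also fails for every density whose absolute moments of all positive orders are infinite. A single $C$, or a single order, does not suffice. For an explicit log-concave density, every lower semicontinuous function from $(0,1]$ to $[\delta,1]$, $\delta>0$, is the minimax risk of a fixed pair of hypotheses as a function of the noise level. For an arbitrary density we give a necessary and sufficient condition for the dichotomy in terms of unbiased estimation from one coordinate.
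\end{abstract}

\section{Introduction}

The theory of distinguishability rests on a dichotomy. If some test does better than guessing, uniformly over the hypothesis and the alternative, then with more data both error probabilities tend to zero uniformly. For independent samples this is due to Hoeffding and Wolfowitz \cite{hw}, and the decay is exponential (Schwartz \cite{sch}, Le Cam \cite{lc}).

Ermakov \cite{er13} points out that the dichotomy also holds for signal detection, for ill-posed problems with Gaussian noise, for deconvolution and for Poisson processes. For bounded sets in $L_2$ he separates the two cases by means of finite dimensional projections (see also \cite{er17}). Recent work characterizes testability without domination (Larsson, Ruf and Ramdas \cite{lrr}) and under finite precision (Boeken et al.\ \cite{bo}). Nagda and Wein \cite{nw} study the computational side of the passage from weak to strong testing in Gaussian noise.

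The dichotomy holds in the models of \cite{er13} because one accurate observation can be converted into many independent rough ones. For additive non-Gaussian noise such a conversion need not exist. By a theorem of Boll \cite{boll}, one location experiment is more informative than another only if its noise is a convolution factor of the other noise. Hence a smaller scale of noise need not be more informative (Stone \cite{st}, Lehmann \cite{le}; approximate reductions are studied in \cite{lbp}). For two given noise levels, these results provide a decision problem with a somewhat larger risk at the smaller level. They do not say what happens to a fixed pair of hypotheses as the noise vanishes.

We answer this question. We construct hypotheses whose risk is a prescribed function of the noise level, and we characterize the densities for which the dichotomy holds. Among densities with sufficiently light tails, only the Gaussian ones have this property.

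We observe
\begin{equation}\label{model}
y_j=\theta_j+\e\xi_j,\qquad j=1,2,\ldots,
\end{equation}
where $\theta\in\ell_2$ and the level $\e>0$ is known. The $\xi_j$ are independent copies of a random variable $\xi$ with a known density $q$. We test $H_0:\theta\in\Theta_0$ against $H_1:\theta\in\Theta_1$. For a test $K$, that is, a measurable function of $y$ with values in $[0,1]$, put
$$
\alpha_\e(K)=\sup_{\theta\in\Theta_0}E_{\theta,\e}K,\qquad
\beta_\e(K)=\sup_{\theta\in\Theta_1}E_{\theta,\e}(1-K),\qquad
R(\e)=\inf_K\{\alpha_\e(K)+\beta_\e(K)\}.
$$
The hypotheses are \emph{distinguishable} if $R(\e)\to0$ as $\e\to0$. They are \emph{indistinguishable} if $R(\e)=1$ for all $\e>0$. We say that \emph{the dichotomy holds for $q$} if every pair $\Theta_0,\Theta_1$ is of one of these two types.

Throughout, $\Theta_0$ and $\Theta_1$ are nonempty and at most countable. If $q$ has finite Fisher information, this is no restriction. In that case the law $P_{\theta,\e}$ of $y$ is continuous in variation as a function of $\theta\in\ell_2$, so $R$ does not change when arbitrary sets are replaced by dense subsets.

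Section \ref{s2} states the results. The construction is in subsection \ref{s21}, the criterion in subsection \ref{s22}, and their consequences for the tails of the noise in subsection \ref{s23}. The theorems of subsections \ref{s21} and \ref{s22} are proved in sections \ref{s3} and \ref{s4}.

The letters $c,C$ stand for positive constants, $[x]$ for the integer part and $\Phi$ for the standard normal distribution function. We write $q_\e$ for the density of $\e\xi$, $P_{\pi,\e}$ for the mixture with prior $\pi$, and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. The theorem of Kraft and Le Cam for dominated families (see \cite{kr} and \cite[Theorem 1.1]{lrr}) applies to countable sets and gives
\begin{equation}\label{kraft}
R(\e)=1-\inf\TV(P_{\pi_0,\e},P_{\pi_1,\e}),
\end{equation}
where the infimum is over finitely supported priors $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta_1$.

\section{Main Results}\label{s2}

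\subsection{Hypotheses with a prescribed risk}\label{s21}

Suppose that $M(z)=Ee^{z\xi}$ is an entire function and has a zero. We show in subsection \ref{s23} that this is so for every non-Gaussian density with sufficiently light tails. Define
$$
G=\{t>0:\ M(tz)=0\ \text{whenever}\ M(z)=0\}.
$$
The set $G$ contains $1$ and is closed under multiplication. By considering a zero of least modulus, we see that $G\subset[1,\infty)$ and that bounded subsets of $G$ are finite.

\begin{thm}\label{t1}
Let $M$ be entire and have a zero. Let $r:(0,1]\to[0,1]$ be a lower semicontinuous function such that
\begin{equation}\label{adm}
r(t\e)=1\quad\text{whenever}\quad r(\e)>0,\quad t\in G,\quad 1<t\le1/\e .
\end{equation}
Then for every $\delta>0$ there are countable sets $\Theta_0,\Theta_1\subset\ell_2$ such that
$$
r(\e)\le R(\e)\le\max\{r(\e),\delta\}\qquad\text{for all }\e\in(0,1].
$$
\end{thm}

Let $t_1$ be the least element of $G\setminus\{1\}$, with $t_1=\infty$ if $G=\{1\}$.

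\begin{corollary}\label{c1}
Let $M$ be entire and have a zero, and let $0<\delta<1$.

{\sl i.} Every lower semicontinuous function $r:(1/t_1,1]\to[\delta,1]$ coincides on this interval with the risk $R$ of some pair of hypotheses.

{\sl ii.} There is a pair of hypotheses with $R(1)\le\delta$ and with $R(\e)=1$ for all $\e\in(0,1)$ outside the discrete set $\{1/t:t\in G\}$. In particular, the dichotomy fails.
\end{corollary}

For {\sl i}, extend $r$ by zero. For {\sl ii}, let $r$ be the indicator of the open set $\{\e:1/\e\notin G\}$. It satisfies (\ref{adm}) because $G$ is closed under multiplication.

\medskip
\noindent{\sl Example 2.1.} Let
$$
q(x)=\frac{4+x^2}{5\sqrt{2\pi}}\,e^{-x^2/2},\qquad M(z)=\Bigl(1+\frac{z^2}5\Bigr)e^{z^2/2}.
$$
This density is symmetric, positive and smooth, and $(\log q)''\le-1/2$. The zeros of $M$ are $\pm i\sqrt5$, so $G=\{1\}$. The Fisher information is finite, so each distance in (\ref{kraft}) is continuous in $\e$ and $R$ is always lower semicontinuous. Therefore \emph{a function from $(0,1]$ to $[\delta,1]$ is a minimax risk in this noise if and only if it is lower semicontinuous.}

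For instance, one pair of hypotheses has $R(\e)=1/2$ on all of $(0,1]$. Another has $R(\e)=1-0.99\,\e$, so every reduction of the noise increases the risk. A third has risk $0.01$ on a Cantor set of levels and risk $1$ on the rest of $(0,1]$.

\medskip
\noindent{\sl Example 2.2.} For uniform noise on $[-1,1]$ we have $M(z)=\sinh z/z$ and $G=\{1,2,\ldots\}$. Thus the risk can be prescribed on $(1/2,1]$. Here $\e\xi$ is a convolution factor of $k\e\xi$, so $R(\e)\le R(k\e)$ for all integers $k\ge1$. Hence (\ref{adm}) cannot simply be omitted. We do not claim that it is necessary in this form.

\medskip
\noindent{\sl Remark 2.1.} The three pairs in Example 2.1 cannot be bounded in $\ell_2$, because the projection criterion of \cite{er13} remains valid in that noise. Indeed, $\int q^2(x-u)/q(x)\,dx\le e^{Cu^2}$, so the densities $dP_{\theta,\e}/dP_{0,\e}$ are bounded in $L_2(P_{0,\e})$ on each ball. If the projections of $\Theta_0$ and $\Theta_1$ on finitely many coordinates are at a positive distance, then $R(\e)\to0$. If there are no such coordinates and both sets are bounded, the sets contain sequences with a common coordinatewise limit. The corresponding densities have a common weak limit in $L_2(P_{0,\e})$, and so $R\equiv1$.

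\subsection{A necessary and sufficient condition for the dichotomy}\label{s22}

Now let $q$ be any density. Let $p$ be a probability measure with finite support $F\subset\R$, and let $g:F\to\R$. Define
$$
v_\e(g,p)=\inf\Bigl\{\sum_{t\in F}p(t)\Var h(t+\e\xi):\ Eh(t+\e\xi)=g(t)\ \text{for all } t\in F\Bigr\}.
$$
This is the least average variance of an unbiased estimator of $g$ from one coordinate. The translates $q_\e(\cdot-t)$, $t\in F$, are linearly independent, as their Fourier transforms near zero show. Hence bounded unbiased estimators exist and $v_\e$ is finite.

Let $\rho(\e)$ be the least nonnegative constant such that
$$
v_\e(g,p)\le\rho(\e)\,v_1(g,p)\qquad\text{for all $p$ and $g$},
$$
with $\rho(\e)=\infty$ if there is no such constant.

\begin{thm}\label{t2}
The dichotomy holds for $q$ if and only if $\rho(\e)\to0$ as $\e\to0$. More precisely, the following hold for countable sets of hypotheses.

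{\sl i.} If $R(\e_0)<1$, then for all $\e>0$
\begin{equation}\label{upper}
R(\e\e_0)\le\frac{2\rho(\e)}{(1-R(\e_0))^2}.
\end{equation}

{\sl ii.} If $\rho(\e_i)>\kappa>0$ for a sequence $\e_i\in(0,1]$, then there is a pair of hypotheses with
$$
R(1)\le1/4\qquad\text{and}\qquad R(\e_i)\ge2\Phi(-4/\sqrt\kappa)\quad\text{for all } i.
$$

{\sl iii.} If $\rho(\e)\to0$, then there is $a>0$, depending only on $q$, such that $R(\e)=O(\e^a)$ for every pair that is not indistinguishable.
\end{thm}

\noindent{\sl Example 2.3.} The dichotomy holds for the Laplace density $q(x)=e^{-|x|}/2$. For $\e<1/2$, Fourier transforms give $q=\e^2q_\e+(1-\e^2)\,q_\e*q$. If $f$ is an estimator at level $1$, then $h=\e^2f+(1-\e^2)f*q$ has the same means at level $\e$. We have $q_\e\le q/\e$ and $|q(x-u)/q(x)-1|\le e^{|u|}-1$. The second bound gives
$$
|f*q(t+u)-f*q(t)|^2\le(e^{|u|}-1)^2\Var f(t+\xi).
$$
Hence
$$
\Var h(t+\e\xi)\le\bigl(2\e^3+2E(e^{\e|\xi|}-1)^2\bigr)\Var f(t+\xi),
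$$
and $\rho(\e)=O(\e^2)$.

\subsection{Tails of the noise}\label{s23}

\begin{thm}\label{t3}
The dichotomy fails for the density $q$ in each of the following cases.

{\sl i.} The density is not Gaussian and, for every $B>0$,
\begin{equation}\label{tail}
P(|\xi|>x)\le\exp\{-Bx\log x\}\qquad\text{for all large }x.
\end{equation}

{\sl ii.} $E|\xi|^a=\infty$ for every $a>0$.
\end{thm}

\begin{thm}\label{t4}
Neither condition of Theorem \ref{t3} can be restricted to a single value of its parameter.

{\sl i.} For every $B>0$ there is a non-Gaussian density that satisfies (\ref{tail}) and for which the dichotomy holds.

{\sl ii.} The dichotomy holds for the symmetric stable density of every index $a\in(0,2)$. In this noise $R(\e)=O(\e^a)$ for every distinguishable pair, and this order is attained.
\end{thm}

We use the following theorem of Ostrovskii \cite{os} (see also \cite{ef}). If $M$ is entire, has no zeros and satisfies $\log^+\log\max_{|z|\le\tau}|M(z)|=o(\tau)$ as $\tau\to\infty$, then $\xi$ is Gaussian.

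\medskip
\noindent{\it Proof of {\sl i} in Theorem \ref{t3}.} For $x>0$ we have $(\tau+1)x-Bx\log x\le Be^{(\tau+1)/B}$. Therefore (\ref{tail}) gives
$$
\max_{|z|\le\tau}|M(z)|\le1+\tau\int_0^\infty e^{\tau x}P(|\xi|>x)\,dx
\le e^{C\tau}+\tau\exp\{Be^{(\tau+1)/B}\},
$$
where $C$ does not depend on $\tau$. Since $B$ is arbitrary, $M$ is entire and satisfies the growth condition. By Ostrovskii's theorem it has a zero, and Corollary \ref{c1} applies. \qed

\medskip
\noindent{\it Proof of {\sl ii} in Theorem \ref{t3}.} Let $\theta_j=0$ for $j>1$. We test $\theta_1\in[-12,-1]$ against $\theta_1\in[1,12]$. The risk does not change if only rational $\theta_1$ are allowed, and the sign of $y_1$ shows that $R(\e)\to0$.

Take uniform priors, and let $\e$ be so small that $P(\e|\xi|\le1)\ge1/2$. On $[2,3]$ the density of $y_1$ is at least $1/22$ under the alternative and at least $P(4\le\e\xi\le14)/11$ under the hypothesis. Symmetric bounds hold on $[-3,-2]$. Integrating the minimum of the two densities, we get
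\begin{equation}\label{shell}
R(\e)\ge P(4\le\e|\xi|\le14)/22 .
\end{equation}
If the dichotomy holds, Theorem \ref{t2} gives $R(\e)=O(\e^a)$ for some $a>0$. Then $P(x\le|\xi|\le2x)=O(x^{-a})$, and so $E|\xi|^{a/2}<\infty$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{t4}.} Let $\xi$ be symmetric and infinitely divisible, with no Gaussian part and with L\'evy density $|x|^{-1-a}1_{\{|x|\le b\}}$, where $0<a<2$ and $0<b\le\infty$. Its characteristic function is integrable, so it has a density. The L\'evy density of $\e\xi$ is $\e^a|x|^{-1-a}1_{\{|x|\le\e b\}}$. Hence, for $\e\le1$ and $k=[\e^{-a}]$, the variable $\xi$ has the law of
$$
X=\e(\xi_1+\ldots+\xi_k)+\zeta,
$$
where the summands are independent.

We now use the argument of Dembo, Kagan and Shepp \cite{dks}. Given an estimator $f$ at level $1$, put $h(y)=Ef(y+X-\e\xi_1)$. The variables $h(t+\e\xi_i)=E[f(t+X)\,|\,\xi_i]$, $1\le i\le k$, have mean $Ef(t+\xi)$. After centering, they are projections of $f(t+X)$ on mutually orthogonal subspaces. Thus $k\Var h(t+\e\xi)\le\Var f(t+\xi)$, that is, $\rho(\e)\le1/[\e^{-a}]$. By Theorem \ref{t2}, the dichotomy holds with $R(\e)=O(\e^a)$.

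If $b=\infty$, the noise is stable and $q(x)\sim c|x|^{-1-a}$. Then (\ref{shell}) shows that the order $\e^a$ is attained.

If $b<\infty$, then $\log M(\tau)\le C\tau^2e^{b\tau}$ for $\tau>0$. Markov's inequality with $\tau=(\log x)/(2b)$ gives (\ref{tail}) with $B=1/(3b)$, and $b$ is arbitrary. \qed

\section{Proof of the Theorem of subsection \ref{s21}}\label{s3}

We call a pair $\Psi=(\Psi_0,\Psi_1)$ of finite nonempty subsets of some $\R^n$ a \emph{block}. For the problem of testing $\Psi_0$ against $\Psi_1$ from $n$ coordinates, let $R_\Psi(\e)$ be the risk, and put
$$
e_\Psi(\e)=\inf_K\max\{\alpha_\e(K),\beta_\e(K)\}.
$$
The function $R_\Psi$ is continuous. Indeed, $R_\Psi(\e)$ is the risk of $\Psi/\e$ at level $1$, and translations are continuous in $L_1(\R^n)$.

The first lemma joins countably many blocks into one pair of hypotheses. The second provides a block that is hard at a given level and easy on a given compact set of other levels.

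\begin{lemma}\label{glue}
For any blocks $\Psi^i$ and numbers $\eta_i>0$, $i=1,2,\ldots$, there are countable sets $\Theta_0,\Theta_1\subset\ell_2$ such that
$$
\sup_iR_{\Psi^i}(\e)\le R(\e)\le2\sup_i\bigl(e_{\Psi^i}(\e)+\eta_i\bigr),\qquad 0<\e\le1 .
$$
\end{lemma}

\noindent{\it Proof.} Choose $b_i$ with $P(|\xi|\ge b_i)\le\eta_i$. Choose points $x_i$ such that the intervals $(x_i-b_i,x_i+b_i)$ are disjoint. Put
$$
\Theta_l=\bigcup_i\{(x_i,\theta,0,0,\ldots):\theta\in\Psi^i_l\},\qquad l=0,1.
$$
Restriction to the $i$th part gives the lower bound. For the upper bound, apply a nearly optimal test for $\Psi^i$ whenever $y_1$ falls in the $i$th interval. \qed

\begin{lemma}\label{blind}
Let $M$ be entire and have a zero. Let $\e_0\in(0,1]$, let $J\subset[0,1]$ be a compact set disjoint from $\e_0G$, and let $0<\eta<1$. Then there is a block $\Psi$ such that
$$
R_\Psi(\e_0)\ge1-\eta\qquad\text{and}\qquad e_\Psi(\e)\le\eta\quad\text{for all }\e\in J\setminus\{0\}.
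$$
\end{lemma}

The proof uses product priors, a $\chi^2$ bound and conditioning, as in \cite{is}. The priors are built from complex exponentials that are annihilated by convolution with $q_{\e_0}$.

\medskip
\noindent{\it Proof.} By the definition of $G$, for each $\e\in J$ there is $z$ with $M(\e_0z)=0$ and $M(\e z)\ne0$. This includes $\e=0$, since $M(0)=1$. By compactness there are $z_1,\ldots,z_d$ and $c_0>0$ such that
\begin{equation}\label{zk}
M(\e_0z_k)=0\quad(1\le k\le d),\qquad \sum_{k=1}^d|M(\e z_k)|^2\ge c_0^2\quad(\e\in J).
\end{equation}
Fix a smooth real function $w$ supported in $[0,1]$ with $\int w^2=1$. We shall choose large parameters $\lambda$, $T\ge1$, $L\ge T$ and $N$, in this order. The constants $C$, $C_1$ and those in $O(\cdot)$ depend only on $q$, $w$ and $z_1,\ldots,z_d$.

\smallskip
{\it Step 1. The priors.} Fix $k$ and write $z=z_k=a+ib$. We have $b\ne0$, because $M$ is positive on the real line. Put $u(x)=T^{-1/2}w(x/T)$. Then
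\begin{equation}\label{u}
\|u\|_2=1,\qquad\|u'\|_2\le C/T,\qquad\|u(\cdot+x)-u\|_2\le C|x|/T .
\end{equation}
Define
$$
s(x)=e^{-zx}u(x),\qquad h(x)=e^{zx}u(x),\qquad p(x)=e^{-2ax}1_{\{|x|\le L\}},
$$
$$
m=\int p\ge L,\qquad \sigma=\re s-\frac pm\int\re s .
$$
We have $\int\sigma=0$, and $|\sigma|$ is bounded by a multiple of $p$. Hence, for large $N$,
$$
p_0=\frac pm,\qquad p_1=\frac pm+\frac{\lambda\sigma}{\sqrt{Nm}}
$$
are probability densities and $p_1\le2p_0$.

The parameter has $dN$ coordinates $\theta_{kj}$, $1\le k\le d$, $1\le j\le N$. Under the prior $\pi_l$ they are independent, and $\theta_{kj}$ has the density $p_l$ built from $z_k$.

\smallskip
{\it Step 2. The level $\e_0$.} The $\chi^2$ divergence for one coordinate is
$$
\int\frac{((p_1-p_0)*q_{\e_0})^2}{p_0*q_{\e_0}}
=\frac{\lambda^2}N\left(\int\frac{(\re s*q_{\e_0})^2}{p*q_{\e_0}}-\frac1m\Bigl(\int\re s\Bigr)^2\right)
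\le\frac{\lambda^2}N\int\frac{|s*q_{\e_0}|^2}{p*q_{\e_0}},
$$
with $0/0=0$. The last integral is finite, because $|s|$ is bounded by a multiple of $p$. As $L\to\infty$, its denominator increases to $e^{-2ay}M(2a\e_0)$. By dominated convergence the integral tends to
$$
\frac{\|E\,e^{\e_0z\xi}u(\cdot-\e_0\xi)\|_2^2}{M(2a\e_0)}
=\frac{\|E\,e^{\e_0z\xi}(u(\cdot-\e_0\xi)-u)\|_2^2}{M(2a\e_0)}\le\frac C{T^2}.
$$
The equality uses $M(\e_0z)=0$, and the inequality follows from (\ref{u}). Multiplying over the $dN$ coordinates, we get for large $L$
\begin{equation}\label{chi}
4\TV^2(P_{\pi_0,\e_0},P_{\pi_1,\e_0})\le\exp\{C\lambda^2/T^2\}-1 .
\end{equation}

\smallskip
{\it Step 3. The mean of the test statistic.} Define $S(\e)\in\mathbb C^d$ by
$$
S_k(\e)=\sqrt{m/N}\,\sum_{j=1}^Nh(\theta_{kj}+\e\xi_{kj}),
$$
where $m$ and $h$ are built from $z_k$. Let $E_l$ denote expectation over the prior $\pi_l$ and the noise. Then
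$$
E_1S_k(\e)-E_0S_k(\e)=\lambda\int\sigma(x)\,Eh(x+\e\xi)\,dx .
$$
Uniformly in $\e\in[0,1]$ we have
\begin{align*}
\int s(x)\,Eh(x+\e\xi)\,dx&=E\,e^{\e z\xi}\int u(x)u(x+\e\xi)\,dx=M(\e z)+O(1/T),\\
\int\overline{s(x)}\,Eh(x+\e\xi)\,dx&=E\,e^{\e z\xi}\int e^{2ibx}u(x)u(x+\e\xi)\,dx=O(1/T).
\end{align*}
Both estimates follow from (\ref{u}), the second after integration by parts. Moreover,
$$
\int p(x)\,E|h(x+\e\xi)|\,dx\le M(2a\e)\int|h(y)|e^{-2ay}dy .
$$
Since $m\ge L$, the contribution of the second term of $\sigma$ tends to zero as $L\to\infty$, uniformly in $\e$. Thus, for large $L$,
$$
E_1S_k(\e)-E_0S_k(\e)=\lambda\bigl(M(\e z_k)/2+O(1/T)\bigr).
$$
By (\ref{zk}), if $T$ and then $L$ are large enough,
\begin{equation}\label{gap}
\|E_1S(\e)-E_0S(\e)\|\ge c_0\lambda/4\qquad\text{for all }\e\in J .
\end{equation}

\smallskip
{\it Step 4. Fluctuations, uniformly in the level.} Use the same variables $\xi_{kj}$ at all levels, and put $X(\e)=S(\e)-E_lS(\e)$. This process is continuously differentiable in $\e\in[0,1]$. Independence and the bound $p_l\le2p/m$ give $E_l|X_k(0)|^2\le2\int|h|^2p=2$ and
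$$
E_l|X_k'(\e)|^2\le2\int p(x)\,E\,\xi^2|h'(x+\e\xi)|^2dx
\le2\,\|zu+u'\|_2^2\,E\,\xi^2e^{2a\e\xi}\le C .
$$
Therefore
$$
E_l\sup_{0\le\e\le1}\|X(\e)\|^2\le2E_l\|X(0)\|^2+2\int_0^1E_l\|X'(\e)\|^2d\e\le C_1 .
$$
By Markov's inequality the set
$$
\Lambda_l=\Bigl\{\theta\in[-L,L]^{dN}:\ E\bigl[\sup_{0\le\e\le1}\|S(\e)-E_lS(\e)\|^2\,\big|\,\theta\bigr]\le4C_1/\eta\Bigr\}
$$
satisfies $\pi_l(\Lambda_l)\ge1-\eta/4$.

\smallskip
{\it Step 5. The block.} At a level $\e\in J\setminus\{0\}$, reject the hypothesis if $\|S(\e)-E_0S(\e)\|\ge c_0\lambda/8$. By (\ref{gap}) and Chebyshev's inequality, the error probability at each point of $\Lambda_0$ and of $\Lambda_1$ is at most $256C_1/(\eta c_0^2\lambda^2)$. Choose $\lambda$ so that this is at most $\eta$. Then choose $T$, $L$ and $N$ so that (\ref{gap}) holds and the distance in (\ref{chi}) is at most $\eta/4$.

Conditioning $\pi_l$ on $\Lambda_l$ changes each mixture by at most $\eta/4$ in variation. By continuity of translations, each conditioned prior can be replaced by a prior with finite support $\Psi_l\subset\Lambda_l$ at the cost of a further $\eta/8$. The two resulting mixtures at level $\e_0$ are within $\eta$ of each other. Hence $\Psi=(\Psi_0,\Psi_1)$ has the required properties. \qed

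\medskip
\noindent{\it Proof of Theorem \ref{t1}.} If $r\equiv0$, two distant points suffice. Otherwise fix $\e_0$ and $\gamma$ with $0<\gamma<r(\e_0)$. We construct a block $\Psi^*$ and a number $\eta>0$ such that
\begin{equation}\label{star}
R_{\Psi^*}(\e_0)>\gamma,\qquad
2\bigl(e_{\Psi^*}(\e)+\eta\bigr)\le\max\{r(\e),\delta\}\quad\text{for all }\e\in(0,1].
\end{equation}

Let $D(x)$ be the risk of testing the point $(x,0)$ against the point $(0,x)$ at level $1$. At level $\e$ the risk is $D(x/\e)$. By symmetry it is attained by a test with two equal error probabilities. The function $D$ is continuous, $D(0)=1$, $D(x)<1$ for $x>0$, and $D(x)\to0$ as $x\to\infty$.

Choose $x>0$ with $\gamma<D(x/\e_0)<r(\e_0)$. By (\ref{adm}), we have $D(x/\e)<r(\e)$ on the finite set $\e_0G\cap(0,1]$. Hence, for small $\eta$, this finite set lies in
$$
U=\{\e\in(0,1]:\ D(x/\e)+2\eta<r(\e)\}.
$$
We also require $4\eta\le\delta$ and $\eta<D(x/\e_0)-\gamma$. Since $r$ is lower semicontinuous, $J=[0,1]\setminus U$ is compact. Take $\Psi$ from Lemma \ref{blind} and put
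$$
\Psi_0^*=\{(x,0)\}\times\Psi_0,\qquad\Psi_1^*=\{(0,x)\}\times\Psi_1 .
$$
The variation distance is subadditive on products, so (\ref{kraft}) gives $R_{\Psi^*}(\e_0)\ge D(x/\e_0)-\eta>\gamma$. For $\e\in U$, the first two coordinates give $2e_{\Psi^*}(\e)\le D(x/\e)$. For the other $\e\in(0,1]$, the remaining coordinates give $e_{\Psi^*}(\e)\le\eta$. This proves (\ref{star}).

The inequality $R_{\Psi^*}>\gamma$ persists in a neighbourhood of $\e_0$. For each rational $\gamma>0$, countably many such neighbourhoods cover the set $\{\e:r(\e)>\gamma\}$. Apply Lemma \ref{glue} to all the corresponding blocks and their numbers $\eta$. Its lower bound gives $R\ge r$. Its upper bound and (\ref{star}) give $R\le\max\{r,\delta\}$. \qed

\section{Proof of the Theorem of subsection \ref{s22}}\label{s4}

The equivalence in Theorem \ref{t2} follows from parts {\sl i} and {\sl ii}.

We first show that the reduction of variance in one coordinate extends to every dimension with the same constant. The coordinates are replaced one at a time, as in the tensorization of the less noisy order of channels \cite{pw}. Here we also have to keep track of the factor gained.

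\begin{lemma}\label{tensor}
Let $\rho=\rho(\e)\le1$ and $\eta>0$. Let $\pi$ be a finitely supported prior on $\R^N$, and let $f$ be a bounded measurable function on $\R^N$. Then there is a function $H$ such that $E_{\theta,\e}H=E_{\theta,1}f$ on the support of $\pi$ and
$$
\sum_\theta\pi(\theta)\Var_{\theta,\e}H\le\rho\sum_\theta\pi(\theta)\Var_{\theta,1}f+\eta .
$$
\end{lemma}

\noindent{\it Proof.} We construct square integrable statistics $f_0=f,f_1,\ldots,f_N=H$. The statistic $f_j$ is applied to an observation whose first $j$ coordinates have level $\e$ and whose other coordinates have level $1$. For fixed $\theta$, let $E_j$ denote integration over the $j$th coordinate at its current level. Let $\mathbf E$ denote expectation over $\theta\sim\pi$ and all coordinates. We shall arrange that
\begin{equation}\label{step}
E_jf_j=E_jf_{j-1}\ \text{a.s.},\qquad
\mathbf E(f_j-E_jf_j)^2\le\rho\,\mathbf E(f_{j-1}-E_jf_{j-1})^2+\eta/N .
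\end{equation}

Let $x$ be the vector of observed coordinates other than the $j$th. Let $p_x$ be the conditional law of $\theta_j$ given $x$, and let $F_x$ be its support. For $t\in F_x$ put $g_x(t)=Ef_{j-1}(x,t+\xi)$. By the definition of $\rho$, for almost every $x$ there is a function $h_x$ with $Eh_x(t+\e\xi)=g_x(t)$ on $F_x$ and
\begin{equation}\label{sel}
\sum_{t\in F_x}p_x(t)\Var h_x(t+\e\xi)<\rho\sum_{t\in F_x}p_x(t)\Var f_{j-1}(x,t+\xi)+\eta/N .
\end{equation}

The choice can be made measurable in $x$. By linear independence there are bounded functions $\chi_t$ with $E\chi_t(t'+\e\xi)=1_{\{t=t'\}}$ for all possible values $t,t'$ of $\theta_j$. Enumerate the step functions with rational endpoints and values as $h^1,h^2,\ldots$ The functions
$$
h^i+\sum_{t\in F_x}\bigl(g_x(t)-Eh^i(t+\e\xi)\bigr)\chi_t
$$
are unbiased for $g_x$ and are dense in $L_2$ among such estimators. Let $h_x$ be the first of them that satisfies (\ref{sel}). Then $f_j(x,y_j)=h_x(y_j)$ satisfies (\ref{step}).

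Let $\Delta_j$ be the $\pi$-average of the variance of $f_j$. By (\ref{step}),
$$
\Delta_j\le\Delta_{j-1}-(1-\rho)\,\mathbf E(f_{j-1}-E_jf_{j-1})^2+\eta/N .
$$
By induction, $E_1\cdots E_{j-1}f_{j-1}=E_1\cdots E_{j-1}f$. Hence Jensen's inequality gives
$$
\mathbf E(f_{j-1}-E_jf_{j-1})^2\ge\mathbf E(E_1\cdots E_{j-1}f-E_1\cdots E_jf)^2 .
$$
The right-hand sides sum to $\Delta_0$, by orthogonality of martingale differences. Thus $\Delta_N\le\rho\Delta_0+\eta$. \qed

\medskip
\noindent{\it Proof of {\sl i} in Theorem \ref{t2}.} After rescaling the hypotheses we may take $\e_0=1$. We may also assume $\rho(\e)\le1$, since otherwise (\ref{upper}) is trivial.

Let $0<d<1-R(1)$, and fix finitely supported priors $\pi_0,\pi_1$. There is a test with $\alpha_1+\beta_1<1-d$. Under finitely many laws it can be approximated in $L_1$ by tests of finitely many coordinates. We thus obtain a test $f(y_1,\ldots,y_N)$ and a number $\mu$ such that $E_{\theta,1}f\le\mu$ on the support of $\pi_0$ and $E_{\theta,1}f\ge\mu+d$ on the support of $\pi_1$.

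Apply Lemma \ref{tensor} to the projection of $(\pi_0+\pi_1)/2$ on $\R^N$, and reject if $H>\mu+d/2$. Since $\Var f\le1/4$, Chebyshev's inequality gives
$$
1-\TV(P_{\pi_0,\e},P_{\pi_1,\e})\le\frac8{d^2}\Bigl(\frac{\rho(\e)}4+\eta\Bigr).
$$
Let $\eta\to0$ and $d\to1-R(1)$, and use (\ref{kraft}). \qed

\medskip
For the lower bound we test between two empirical distributions of the coordinates that differ by order $N^{-1/2}$. The argument is related to the information bounds of Zhang \cite{zh}. The operator $A$ below also appears in the study of permutation mixtures by Han and Niles-Weed \cite{hn}.

\begin{lemma}\label{lower}
If $\rho(\e)>\kappa>0$, then there is a block $\Psi$ with $e_\Psi(1)\le1/9$ and $R_\Psi(\e)\ge2\Phi(-4/\sqrt\kappa)$.
\end{lemma}

\noindent{\it Proof.} There are $p$, with finite support $F$, and $g$ such that $v_\e(g,p)>\kappa v_1(g,p)$. After centering and rescaling $g$, we have
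$$
\sum_tp(t)g(t)=0,\qquad v_1(g,p)<1,\qquad v_\e(g,p)>\kappa .
$$
Let $\Gamma$ be the Euclidean space of functions on $F$ with $p$-mean zero, with the inner product of $L_2(p)$. Let $\theta_1,\theta_2,\ldots$ be i.i.d.\ with law $p$, and let $y_j=\theta_j+\e\xi_j$. Define an operator on $\Gamma$ by
$$
(Au)(t)=E\bigl[E(u(\theta_1)\,|\,y_1)\,\big|\,\theta_1=t\bigr].
$$
It is self-adjoint, and $\langle Au,u\rangle=E[E(u(\theta_1)|y_1)^2]$. Hence $A\le I$, and $A$ is positive definite by the linear independence of translates.

Put $B=A^{-1}-I$. The estimator $E[(A^{-1}g)(\theta_1)\,|\,y_1]$ is unbiased for $g$ and has average variance $\langle Bg,g\rangle$. Therefore
\begin{equation}\label{Bg}
\langle Bg,g\rangle>\kappa .
\end{equation}
Define the vector $V_N\in\Gamma$ by $\langle V_N,u\rangle=N^{-1/2}\sum_{j\le N}u(\theta_j)$ for $u\in\Gamma$. Put
$$
\mu_0=0,\qquad\mu_1=\frac{8Bg}{\langle Bg,g\rangle},\qquad
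\Psi_l=\{\theta\in F^N:\ \|V_N-\mu_l\|\le1/\|g\|\}.
$$

\smallskip
{\it The level $1$.} Let $f$ be unbiased for $g$ at level $1$, with average variance less than $1$. The statistic $N^{-1/2}\sum_{j\le N}f(\theta_j+\xi_j)$ has mean $\langle V_N,g\rangle$. This mean is at most $1$ on $\Psi_0$ and at least $7$ on $\Psi_1$. On both sets the empirical distribution of the coordinates tends to $p$ uniformly. Hence the variance of the statistic is less than $1$ for large $N$, and the threshold $4$ gives $e_\Psi(1)\le1/9$.

\smallskip
{\it The level $\e$.} Let $\varphi$ be the standard normal density on $\Gamma$. Let $\psi$ be a smooth probability density supported in the ball of radius $1/\|g\|$ about zero. Put $\psi_l(v)=\psi(v-\mu_l)/\varphi(v)$. These functions are bounded and Lipschitz. By the central limit theorem $V_N$ converges in law to $N(0,I)$, so $E\psi_l(V_N)\to1$.

For large $N$, let $\pi_l$ be the prior with density $\psi_l(V_N)/E\psi_l(V_N)$ with respect to $p^{\otimes N}$. It is supported in $\Psi_l$. The density of $P_{\pi_l,\e}$ with respect to the law of $Y=(y_1,\ldots,y_N)$ is
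$$
E[\psi_l(V_N)\,|\,Y]\big/E\psi_l(V_N).
$$

Put $W_N=E(V_N|Y)$. Let $W\sim N(0,A)$ and $Z\sim N(0,I-A)$ be independent. By the central limit theorem $W_N$ converges in law to $W$. Given $Y$, the vector $V_N-W_N$ is a normalized sum of independent, centered, uniformly bounded vectors. Its conditional covariance tends to $I-A$ almost surely, by the law of large numbers. By Lindeberg's theorem its conditional law tends to that of $Z$ almost surely.

Weak convergence is uniform over functions with a common bound and a common Lipschitz constant. Therefore, with $\bar\psi_l(v)=E\psi_l(v+Z)$,
$$
E[\psi_l(V_N)\,|\,Y]-\bar\psi_l(W_N)\to0
$$
almost surely and in $L_1$. Consequently
\begin{equation}\label{lim}
\TV(P_{\pi_0,\e},P_{\pi_1,\e})\to\tfrac12E|\bar\psi_0(W)-\bar\psi_1(W)| .
\end{equation}

Put $V=W+Z$. The right-hand side of (\ref{lim}) is the distance between the two laws of $W$ obtained by reweighting with $\psi_0(V)$ and with $\psi_1(V)$. After reweighting with $\psi_l(V)$, the vector $V$ has density $\psi(\cdot-\mu_l)$. The conditional law of $W$ given $V$ remains $N(AV,A-A^2)$, so that of $A^{-1}W$ is $N(V,B)$. Hence $A^{-1}W$ has the law $\psi*N(\mu_l,B)$, and the limit in (\ref{lim}) is at most
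$$
\TV\bigl(N(\mu_0,B),N(\mu_1,B)\bigr)=1-2\Phi\bigl(-4/\sqrt{\langle Bg,g\rangle}\bigr).
$$
By (\ref{Bg}) this is less than $1-2\Phi(-4/\sqrt\kappa)$. It remains to take $N$ large. \qed

\medskip
\noindent{\it Proof of {\sl ii} in Theorem \ref{t2}.} Take the block of Lemma \ref{lower} for each $\e_i$, and apply Lemma \ref{glue} with $\eta_i=1/72$. \qed

\medskip
\noindent{\it Proof of {\sl iii} in Theorem \ref{t2}.} Rescaling the support of $p$ gives $v_{\e\e'}\le\rho(\e)v_{\e'}$ whenever $\rho(\e)$ is finite. Hence $\rho(\e\e')\le\rho(\e)\rho(\e')$ whenever both factors are finite.

Choose $\e_*<1$ such that $\rho\le1/2$ on $(0,\e_*]$. For $\e\le\e_*$ put $k=[\log\e/\log\e_*]$. Then $\e^{1/k}\le\e_*$, and so
$$
\rho(\e)\le2^{-k}\le2\e^a,\qquad a=\frac{\log2}{\log(1/\e_*)} .
$$
Now apply (\ref{upper}). \qed

\end{document}
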